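# A Short Convergence Proof for Derivative Interpolating Subspace Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the subspace method of Aziz, Mengi, and Voigt for an eigenvalue of a rational matrix-valued function $R(s)=P(s)+C(sI-A)^{-1}B$. Each iteration adds $q$ blocks of directions to a left and a right projection subspace. For $q\ge 2$, its authors proved a quadratic error bound for two consecutive iterates close to a simple, non-degenerate eigenvalue, provided that the full and projected resolvents are uniformly bounded at that eigenvalue. We give a short, self-contained proof under the same assumptions. It uses a finite geometric sum and one Taylor expansion, and it never differentiates the reduced problem. It yields the exponent $2q$ in place of $2$, for every $q\ge1$. Under the corresponding assumptions, we also obtain the exponent $2q$ for matrix-valued functions analytic near the eigenvalue, and the exponent $q$ for one-sided projections with $q\ge2$.

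**Key words.** Nonlinear eigenvalue problems, subspace projections, Hermite interpolation, order of convergence.

**AMS subject classifications.** 65F15, 65D05

## 1. Introduction

Large nonlinear eigenvalue problems are often solved through a sequence of small projected problems; see the survey [6]. Given a square matrix-valued function $T(\cdot)$, the task is to find $\lambda\in\mathbb C$ near a target $\tau$, together with a vector $v\neq0$, such that
$$
T(\lambda)v=0. \tag{1.1}
$$
Aziz, Mengi, and Voigt [2] choose the projections so that the reduced problem Hermite interpolates the full one at the current estimate $\lambda_\ell$. An eigenvalue of the reduced problem is the next estimate $\lambda_{\ell+1}$, and an integer $q$ controls the number of derivatives matched. Their main result [2, Theorem 2.7] states that, for $q\ge2$,
$$
|\lambda_{\ell+1}-\lambda_*|\le K\,|\lambda_\ell-\lambda_*|^2 \tag{1.2}
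$$
with $K$ independent of the iterates and the subspaces. Here both iterates are assumed to be close to an eigenvalue $\lambda_*$ at which a non-defectiveness and a non-degeneracy condition hold. These conditions are Assumptions 2.1 and 2.3 below.

We prove (1.2) under the same hypotheses by estimating the residual at $\lambda_{\ell+1}$ from both sides. The residual is at most a multiple of $|\lambda_{\ell+1}-\lambda_\ell|^{2q}$, because of the way the subspaces are built. It is at least a multiple of $|\lambda_{\ell+1}-\lambda_*|$, by non-degeneracy. Comparing the two gives (1.2) with the exponent $2q$, for every $q\ge1$. In particular, the restriction $q\geq2$, which is described in [2] as apparently essential, is not needed.

The proof in [2] treats eigenvalues as minimizers of the squared smallest singular value. It imports an interpolation theorem from [3] and transfers it to the singular values through formulas for eigenvalue derivatives. It then bounds three derivatives of the reduced singular value function uniformly in the subspaces, by adapting lemmas from [1], and shows that the reduced Hessians are uniformly invertible. A Newton-type estimate completes the argument. The later analysis of a related method for dominant poles [9] also takes the minimization viewpoint and relies on two matched derivatives. Our proof uses none of these intermediate results.

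Its ingredients do have precedents. Grimme [4, Theorem 5.1] expressed the error of a projected transfer function through a left and a right residual. A factorization of this kind underlies the interpolation theorem of Beattie and Gugercin [3], and Lin [8] derived an explicit remainder for scalar transfer functions. Identities (2.6) and (3.2) below are variants of these factorizations, which we prove directly. Bounding an eigenvalue residual by an approximation error is a standard backward error argument; see [5]. Reading off an order of convergence from an interpolation remainder is classical in scalar root finding [10], and has been used for subspace methods in eigenvalue optimization [7]. Our contribution is to show that these ideas suffice for the frameworks of [2], with constants that are uniform in the subspaces.

**Outline.** Section 2 recalls the method for rational eigenvalue problems and contains the entire proof of the main theorem. Sections 3 and 4 treat general nonlinear problems and one-sided projections, two extensions that are stated in [2] without separate proofs.

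## 2. Rational Eigenvalue Problems

Let
$$
R(s)=P(s)+C(sI-A)^{-1}B,
$$
where $A\in\mathbb C^{k\times k}$, $B\in\mathbb C^{k\times n}$, $C\in\mathbb C^{n\times k}$, and $P(\cdot)$ is an $n\times n$ matrix polynomial. We fix an eigenvalue $\lambda_*$ of $R(\cdot)$ and write $\mathcal B(\delta):=\{s\in\mathbb C : |s-\lambda_*|\le\delta\}$. The 2-norm is denoted by $\|\cdot\|$, and the smallest singular value by $\sigma_{\min}(\cdot)$.

### 2.1. The Subspace Method

The method [2, Algorithm 2.1] starts from $\lambda_0=\tau$. We allow any integer $q\ge1$. Iteration $\ell$ has two steps.

1. Enlarge the previous subspaces (initially trivial) to subspaces $\mathcal V_\ell,\mathcal W_\ell\subseteq\mathbb C^k$ with
$$
\operatorname{Ran}\big((A-\lambda_\ell I)^{-j}B\big)\subseteq\mathcal V_\ell,\qquad
\operatorname{Ran}\big((C(A-\lambda_\ell I)^{-j})^*\big)\subseteq\mathcal W_\ell,\qquad j=1,\dots,q. \tag{2.1}
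$$
Let the columns of $V_\ell$ and $W_\ell$ be orthonormal bases of these subspaces.

2. Let $\lambda_{\ell+1}$ be a point $s$ closest to $\tau$ at which the matrix
$$
\begin{bmatrix} W_\ell^*(A-sI)V_\ell & W_\ell^*B\\ CV_\ell & P(s)\end{bmatrix} \tag{2.2}
$$
is singular.

As in [2], we suppose that these steps are well defined, and in particular that $\dim\mathcal V_\ell=\dim\mathcal W_\ell$. The second step is phrased in [2] in terms of a companion pencil. Eliminating the auxiliary unknowns $s^jv$ from that pencil gives (2.2), so the two are singular at the same points.

If the top left block of (2.2) is invertible, its Schur complement is the reduced function
$$
R_\ell(s):=P(s)+CV_\ell\big(W_\ell^*(sI-A)V_\ell\big)^{-1}W_\ell^*B .
$$
Thus $R_\ell(\lambda_{\ell+1})$ is singular whenever that block is invertible at $\lambda_{\ell+1}$.

### 2.2. The Interpolation Error

The first hypothesis is [2, Assumption 2.3].

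**Assumption 2.1 (Non-defectiveness).** *The eigenvalue $\lambda_*$ is simple, in the sense that $\operatorname{rank}R(\lambda_*)=n-1$. Moreover, for a given $\xi>0$,*
$$
\sigma_{\min}(A-\lambda_*I)\ge\xi\quad\text{and}\quad\sigma_{\min}\big(W_\ell^*(A-\lambda_*I)V_\ell\big)\ge\xi. \tag{2.3}
$$

Throughout, a *constant* may depend on the data of the full problem and on $\lambda_*$, $\xi$, $q$, but not on $\ell$, the iterates, or the subspaces.

Since $\|W_\ell^*V_\ell\|\le1$, replacing $\lambda_*$ by $s$ changes each matrix in (2.3) by at most $|s-\lambda_*|$ in norm. Hence
$$
\|(A-sI)^{-1}\|\le 2/\xi\quad\text{and}\quad\big\|\big(W_\ell^*(A-sI)V_\ell\big)^{-1}\big\|\le2/\xi\qquad\forall s\in\mathcal B(\xi/2). \tag{2.4}
$$

**Lemma 2.2 (Interpolation error).** *Suppose that Assumption 2.1 holds and $s,\lambda_\ell\in\mathcal B(\xi/2)$. Then*
$$
\|R(s)-R_\ell(s)\|\le\gamma\,|s-\lambda_\ell|^{2q},\qquad\text{where}\quad\gamma:=2\|B\|\|C\|(2/\xi)^{2q+1}.
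$$

*Proof.* We have $R(s)-R_\ell(s)=C\Delta B$ with
$$
\Delta:=(sI-A)^{-1}-V_\ell\big(W_\ell^*(sI-A)V_\ell\big)^{-1}W_\ell^* .
$$
Multiplying out shows that
$$
\Delta(A-sI)V_\ell=0\quad\text{and}\quad W_\ell^*(A-sI)\Delta=0. \tag{2.5}
$$
Put $N:=(s-\lambda_\ell)(A-\lambda_\ell I)^{-1}$. Then $I-N=(A-sI)(A-\lambda_\ell I)^{-1}$, so the geometric sum gives
$$
I-N^q=(A-sI)S=S(A-sI),\qquad S:=\sum_{j=1}^q(s-\lambda_\ell)^{j-1}(A-\lambda_\ell I)^{-j}.
$$
By (2.1), the columns of $SB$ lie in $\mathcal V_\ell$ and those of $(CS)^*$ lie in $\mathcal W_\ell$. Therefore (2.5) yields $\Delta(I-N^q)B=0$ and $C(I-N^q)\Delta=0$, that is,
$$
C\Delta B=C\Delta N^qB=CN^q\Delta N^qB. \tag{2.6}
$$
Finally, $\|\Delta\|\le4/\xi$ and $\|N\|\le(2/\xi)|s-\lambda_\ell|$ by (2.4). $\square$

### 2.3. Convergence Properties

Let $\eta(s):=\sigma_{\min}(R(s))^2$, regarded as a function of $(\operatorname{Re}s,\operatorname{Im}s)$. Under Assumption 2.1, $\eta(\lambda_*)$ is a simple root of the characteristic polynomial of $R(\lambda_*)^*R(\lambda_*)$. So $\eta$ is smooth near $\lambda_*$ by the implicit function theorem. The second hypothesis is [2, Assumption 2.5].

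**Assumption 2.3 (Non-degeneracy).** *The matrix $\nabla^2\eta(\lambda_*)$ is non-singular.*

The nonnegative function $\eta$ vanishes at $\lambda_*$. Its gradient there is therefore zero, and its Hessian is positive semidefinite, hence positive definite. If $\beta>0$ is the smallest eigenvalue of this Hessian, Taylor's theorem gives $\eta(s)\ge\frac\beta4|s-\lambda_*|^2$ near $\lambda_*$. In other words, with $\alpha:=\sqrt\beta/2$, there is a constant $\rho\in(0,\xi/2]$ such that
$$
\sigma_{\min}(R(s))\ge\alpha\,|s-\lambda_*|\qquad\forall s\in\mathcal B(\rho). \tag{2.7}
$$

We can now prove the main result. The requirement that both iterates be close to $\lambda_*$ is the standing hypothesis of [2, Section 2.4].

**Theorem 2.4 (Convergence of order $2q$).** *Suppose that $q\ge1$ and that Assumptions 2.1 and 2.3 hold. There are constants $\delta,K>0$ such that, if $\lambda_\ell,\lambda_{\ell+1}\in\mathcal B(\delta)$, then*
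$$
|\lambda_{\ell+1}-\lambda_*|\le K|\lambda_\ell-\lambda_*|^{2q}\le K|\lambda_\ell-\lambda_*|^{2}.
$$

*Proof.* Choose $0<\delta\le\min\{\rho,1\}$ with $\gamma(2\delta)^{2q-1}\le\alpha/2$, and write $e_j:=|\lambda_j-\lambda_*|$. By (2.4), the top left block of (2.2) is invertible at $\lambda_{\ell+1}$. Hence $R_\ell(\lambda_{\ell+1})v=0$ for some unit vector $v$. Now (2.7) and Lemma 2.2 give
$$
\alpha e_{\ell+1}\le\|R(\lambda_{\ell+1})v\|=\big\|\big(R(\lambda_{\ell+1})-R_\ell(\lambda_{\ell+1})\big)v\big\|\le\gamma\,(e_{\ell+1}+e_\ell)^{2q}. \tag{2.8}
$$
By the choice of $\delta$, the right-hand side is at most $\frac\alpha2(e_{\ell+1}+e_\ell)$, so $e_{\ell+1}\le e_\ell$. Using this on the right-hand side of (2.8), we obtain $e_{\ell+1}\le Ke_\ell^{2q}$ with $K:=4^q\gamma/\alpha$. The second inequality holds because $e_\ell\le1$. $\square$

For $q\ge2$, the quadratic bound in Theorem 2.4 is [2, Theorem 2.7].

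## 3. General Nonlinear Eigenvalue Problems

For (1.1), the framework of [2, Section 3] works with a partition of $T(\cdot)$ and an associated $m\times m$ function,
$$
T(s)=\begin{bmatrix}A(s)&B(s)\\C(s)&D(s)\end{bmatrix},\qquad
\mathcal R(s):=C(s)A(s)^{-1}B(s)-D(s),
$$
where $A(s)$ is $k\times k$. Put $X(s):=A(s)^{-1}B(s)$ and $Y(s):=C(s)A(s)^{-1}$. In place of (2.1), the subspaces satisfy
$$
\operatorname{Ran}\big(X^{(j)}(\lambda_\ell)\big)\subseteq\mathcal V_\ell,\qquad
\operatorname{Ran}\big(Y^{(j)}(\lambda_\ell)^*\big)\subseteq\mathcal W_\ell,\qquad j=0,\dots,q-1. \tag{3.1}
$$
The next iterate $\lambda_{\ell+1}$ is an eigenvalue of $\operatorname{diag}(W_\ell^*,I_m)\,T(\cdot)\operatorname{diag}(V_\ell,I_m)$ closest to $\tau$. By taking a Schur complement, we see that
$$
\mathcal R_\ell(s):=C(s)V_\ell\big(W_\ell^*A(s)V_\ell\big)^{-1}W_\ell^*B(s)-D(s)
$$
is singular at $\lambda_{\ell+1}$ whenever $W_\ell^*A(\lambda_{\ell+1})V_\ell$ is invertible. The hypotheses of Section 2 take the following form.

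**Assumption 3.1.** *The function $T(\cdot)$ is analytic near $\lambda_*$. For a given $\xi>0$, the smallest singular values of $A(\lambda_*)$ and $W_\ell^*A(\lambda_*)V_\ell$ are at least $\xi$. Furthermore, $\operatorname{rank}\mathcal R(\lambda_*)=m-1$, and the Hessian of $\sigma_{\min}(\mathcal R(\cdot))^2$ at $\lambda_*$ is non-singular.*

**Theorem 3.2.** *Suppose that $q\ge1$ and that Assumption 3.1 holds. Then the conclusion of Theorem 2.4 holds for the iterates of this section.*

*Proof.* Choose a constant $r>0$ such that $T(\cdot)$ is analytic in a neighborhood of $\mathcal B(r)$ and $\|A(s)-A(\lambda_*)\|\le\xi/2$ on $\mathcal B(r)$. On this disk, $A(s)$ and $W_\ell^*A(s)V_\ell$ have inverses of norm at most $2/\xi$.

Let $s,\lambda_\ell\in\mathcal B(r)$, and omit the argument $s$. The matrix
$$
\Delta:=A^{-1}-V_\ell(W_\ell^*AV_\ell)^{-1}W_\ell^*
$$
satisfies $\|\Delta\|\le4/\xi$, $\Delta AV_\ell=0$, and $W_\ell^*A\Delta=0$. Let $\widehat X,\widehat Y$ be the Taylor polynomials of $X,Y$ of degree $q-1$ about $\lambda_\ell$. By (3.1), we have $\Delta A\widehat X=0$ and $\widehat YA\Delta=0$. Since $B=AX$ and $C=YA$, it follows that
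$$
\mathcal R-\mathcal R_\ell=C\Delta B=C\Delta A(X-\widehat X)=(Y-\widehat Y)A\Delta A(X-\widehat X). \tag{3.2}
$$
Let the constant $M$ bound $\|A\|$, $\|X^{(q)}\|$, and $\|Y^{(q)}\|$ on $\mathcal B(r)$. Taylor's formula along the segment from $\lambda_\ell$ to $s$ bounds both $\|X-\widehat X\|$ and $\|Y-\widehat Y\|$ by $M|s-\lambda_\ell|^q$. Thus
$$
\|\mathcal R(s)-\mathcal R_\ell(s)\|\le\gamma\,|s-\lambda_\ell|^{2q},\qquad\gamma:=4M^4/\xi .
$$

The derivation of (2.7) used only analyticity and the rank and Hessian conditions. So (2.7) holds for $\mathcal R(\cdot)$, with some constants $\alpha>0$ and $\rho\in(0,r]$. With these two bounds, the proof of Theorem 2.4 applies word for word to $\mathcal R(\cdot)$ and $\mathcal R_\ell(\cdot)$. $\square$

## 4. One-Sided Variations

The one-sided methods of [2, Section 5] impose only the condition on $\mathcal V_\ell$ in (2.1) or (3.1), and set $W_\ell=V_\ell$. A quadratic bound is asserted there for $q\ge3$. It is contained in the following result.

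**Theorem 4.1.** *Let $q\ge2$. Suppose that a one-sided method satisfies Assumptions 2.1 and 2.3 in the rational case, or Assumption 3.1 in the general case. There are constants $\delta,K>0$ such that, if $\lambda_\ell,\lambda_{\ell+1}\in\mathcal B(\delta)$, then*
$$
|\lambda_{\ell+1}-\lambda_*|\le K|\lambda_\ell-\lambda_*|^{q}.
$$

*Proof.* In (2.6) and (3.2), only the last equality uses the condition on $\mathcal W_\ell$. Stopping one step earlier bounds the interpolation error by $\gamma|s-\lambda_\ell|^q$ for a new constant $\gamma$. Hence (2.8) holds with $q$ in place of $2q$. As $q\ge2$, we can choose $\delta\in(0,\rho]$ with $\gamma(2\delta)^{q-1}\le\alpha/2$. Then $e_{\ell+1}\le e_\ell$ as before, and the claim follows with $K:=2^q\gamma/\alpha$. $\square$

## 5. Concluding Remarks

We have derived the convergence theorem of Aziz, Mengi, and Voigt from an upper and a lower bound on one residual. Under their assumptions, the argument gives the exponent $2q$ for two-sided projections with $q\ge1$, and the exponent $q$ for one-sided projections with $q\ge2$.

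The rank and Hessian conditions enter only through (2.7). Since $\sigma_{\min}(R(s))=\|R(s)^{-1}\|^{-1}$ wherever $R(s)$ is invertible, they can be replaced by the condition that $R(\cdot)^{-1}$ have a pole of order one at $\lambda_*$. This also covers multiple semisimple eigenvalues.

Like the original theorem, our results are local and concern exact arithmetic. They assume that both iterates are near $\lambda_*$ and that the projected matrices obey the lower bound $\xi$. We have not addressed how to guarantee these two properties from the choice of the target and the initial subspaces.
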